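\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Y}{{\bm Y}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\hp}{\widehat p}
\newcommand{\hk}{\widehat k}
\newcommand{\bF}{\overline F}
\newcommand{\TCV}{\mathrm{TCV}}

\title{\bf Piecewise-linear approximation of probability density functions on bins selected from the samples: a sharp condition for asymptotic optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite element estimator of a probability density function (PDF) proposed by Capodaglio and Gunzburger is studied on subdivisions of a polytope that are selected from the samples. The candidate subdivisions may be unstructured, locally refined, and non-nested. When the largest bin has volume $1/D$, the smallest may have volume $D^{-\gamma-o(1)}$, and there may be $\exp(D^{\eta+o(1)})$ candidates. A trimmed cross-validation rule is introduced. If $q\ge2$ and $\gamma+(q-1)\eta<q$, then, for every non-constant PDF in $L^q$, the ratio of the resulting $L^2$ error to the smallest error over all candidates tends to one almost surely. The condition is sharp: whenever it fails, there is a family of candidates whose best error cannot be matched by any estimator, even within a constant factor. Ordinary cross-validation can be inconsistent when the condition holds. The result is applied to obtain minimax rates without boundary conditions and for univariate PDFs with unknown jumps.
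\end{abstract}

\section{Introduction}

The accuracy with which a probability density function (PDF) $f$ can be recovered from $M$ samples depends on how much the samples are smoothed. For a histogram this is decided by the bins, and for a kernel estimator by the bandwidth \cite{silverman}. Capodaglio and Gunzburger \cite{CG} proposed a continuous relative of the histogram, a linearly binned kernel estimator \cite{HW} made of finite element hat functions. It is itself a PDF and its coefficients are explicit. Their main theorem states that, if $f$ is $C^2$ on a polytope and vanishes on the boundary, then the $L^2$ error tends to zero when first $M\to\infty$ and then the bin size $\delta\to0$. Under a further condition on the domain, the inner limit is stated to be $\mathcal O(\delta^2)$. The bins for a given $M$ are chosen there by a heuristic rule.

A finite element estimator can be used on far more subdivisions than the uniform ones. It is therefore natural to ask for a stronger form of convergence, in which the subdivision is chosen from the samples and the error is asymptotically equal to that of the best member of a large family. For the bandwidth of a kernel estimator, Stone \cite{stone} proved this for the least-squares cross-validation of Rudemo and Bowman \cite{bowman,rudemo}, assuming that $f$ and its marginals are bounded. Lerasle \cite{lerasle} treats projection estimators and allows unbounded PDFs, under an assumption that he verifies for polynomially many models, such as regular histograms. Birg\'e \cite{birge} allows any $f\in L^2$ and very general models, but his estimator is abstract and its leading constant is not one. In the opposite direction, Devroye and Lugosi \cite{DL} showed that an unrestricted variable bandwidth cannot be tuned in $L^1$.

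The closest result known to us is that of Lerasle, Magalh\~aes, and Reynaud-Bouret \cite[Theorem 3.1]{LMR}, whose framework of symmetric kernels includes the estimator of \cite{CG}. For this estimator we go further in three respects. First, they require $f$ to be bounded, whereas we only require $f\in L^q$. Second, their remainder is of order $(\log K)^2/M$ for $K$ candidates, so that $\log K$ must be $o(\sqrt M)$, whereas we allow $\log K=M^\eta$ for any $\eta<1$. Third, their bound on the kernels excludes hat functions of mass much smaller than $1/M$, which we admit. On the other hand, their theorem applies to many estimators not considered here.

Our main result determines how local refinement, the number of candidates, and the integrability of $f$ trade off against each other. With the exponents $\gamma$ and $\eta$ defined in \eqref{type}, asymptotic optimality is achievable for all families and all non-constant PDFs in $L^q$, $2\le q<\infty$, \emph{if and only if}
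\begin{equation}\label{cond}
 \gamma+(q-1)\eta<q .
\end{equation}
It is achieved by one rule that does not use $\gamma$, $\eta$, or $q$. The rule deletes a few terms from the cross-validation criterion, and without this deletion the result is false.

Section \ref{sec2} defines the rule and proves that \eqref{cond} is sufficient (Theorem \ref{main}). Section \ref{sec3} proves that it is necessary (Theorem \ref{lower}) and that the trimming is needed. Rates of convergence are derived in Section \ref{sec4}, where the $\mathcal O(\delta^2)$ statement of \cite{CG} is also corrected. Section \ref{sec5} contains closing comments.

\section{Piecewise-linear approximations of PDFs on selected bins}\label{sec2}

Let $\Gamma\subset\mathbb R^d$ be a bounded, connected polytope with Lipschitz boundary, scaled so that $|\Gamma|=1$. Let $\Y_1,\Y_2,\ldots$ be independent samples from a PDF $f\in L^2(\Gamma)$. We write $\|\cdot\|_q$ for the norm of $L^q(\Gamma)$ and $\|\cdot\|=\|\cdot\|_2$.

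Let $\mathcal B_1,\mathcal B_2,\ldots$ be conforming finite element subdivisions of $\Gamma$. Each bin $B$ is the image of the unit simplex under an affine map, or of the unit cube under a one-to-one multilinear map; this map is denoted by $\Phi_B$. We assume that, for a fixed $\Lambda$, we have $\Lambda^{-1}|B|\le|\det\nabla\Phi_B|\le\Lambda|B|$ and no node belongs to more than $\Lambda$ bins. Angles and aspect ratios are not restricted. Let $\delta_k$ be the largest diameter and $1/D_k$ the largest volume of a bin of $\mathcal B_k$. We assume that $\inf_k\delta_k=0$ and that $D_1\le D_2\le\cdots\to\infty$. For $0\le\eta\le1\le\gamma$, the family is said to be \emph{of type $(\gamma,\eta)$} if
\begin{equation}\label{type}
 \min_{B\in\mathcal B_k}|B|\ge D_k^{-\gamma-o(1)}
 \qquad\mbox{and}\qquad
 \log k\le D_k^{\eta+o(1)}\qquad\mbox{as }k\to\infty .
\end{equation}
For example, the uniform grids on a cube are of type $(1,0)$.

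The index $k$ is omitted from quantities attached to nodes. Let $\phi_j$ be the hat function of the node $\widehat\Y_j$ of $\mathcal B_k$, let $S_j$ be its support, and let $C_j=\int\phi_j$. The span of the $\phi_j$ is denoted by $\mathcal V_k$. Mapping to the reference bin gives the standard relations
\begin{equation}\label{hat}
\begin{gathered}
 \phi_j\ge0,\qquad \sum_j\phi_j=1,\qquad \sum_j\widehat\Y_j\phi_j(\Y)=\Y,\qquad c|S_j|\le C_j\le|S_j|,\\
 c\sum_jC_ju_j^2\le\Big\|\sum_ju_j\phi_j\Big\|^2\le\sum_jC_ju_j^2,
\end{gathered}
\end{equation}
where $c>0$ depends only on $d$ and $\Lambda$. Each bin is contained in at most $2^d$ of the sets $S_j$.

\subsection{The approximation and the selection rule}

The estimator of \cite{CG} on $\mathcal B_k$ and its squared error are
$$
 f_{k,M}=\sum_jF_j\phi_j,\qquad F_j=\frac{\hp_j}{C_j},\qquad \hp_j=\frac1M\sum_{m=1}^M\phi_j(\Y_m),\qquad L_k=\|f-f_{k,M}\|^2 .
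$$
By \eqref{hat}, $f_{k,M}$ is a PDF. Set $\ell=\log M$ and
$$
 Q_j=\frac1{M^2C_j}\sum_{m\ne m'}\phi_j(\Y_m)\phi_j(\Y_{m'}),\qquad y_k=2\log k+\ell^2,\qquad t_k=\lceil2^{d+1}y_k\rceil .
$$
A node is called \emph{sparse} if $M\hp_j\le\ell^2$. Let $T$ consist of the $t_k$ sparse nodes with the largest values of $Q_j$, or of all sparse nodes if there are fewer. With ties broken by index, the subdivision is selected by
\begin{equation}\label{rule}
\boxed{\;\hk=\mathop{\rm argmin}_{k\,:\,D_k\le M}\TCV(k),\qquad\mbox{where}\quad \TCV(k)=\|f_{k,M}\|^2-2\sum_{j\notin T}Q_j.\;}
\end{equation}
Ordinary least-squares cross-validation is the case $T=\emptyset$. The $Q_j$ are computed from the sums of $\phi_j(\Y_m)$ and $\phi_j(\Y_m)^2$, so one pass through the samples suffices for each candidate.

For the analysis, let $p_j=\int\phi_jf$, $\bF_j=p_j/C_j$, and
$$
 P_kg=\sum_j\frac{\int g\phi_j}{C_j}\,\phi_j,\qquad b_k=\|f-P_kf\|,\qquad \nu(g)=\frac1M\sum_m g(\Y_m)-\int gf .
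$$
The operator $P_k$ is a quasi-interpolant of the kind used by Carstensen \cite{carstensen}, and $\E f_{k,M}=P_kf$. The iterated limit of \cite{CG} holds for every $f\in L^2(\Gamma)$, by the following elementary lemma.

\begin{lemma}\label{basic}
$P_k$ is a contraction on every $L^p(\Gamma)$, and $b_k\to0$ whenever $\delta_k\to0$. For fixed $k$, $L_k\to b_k^2$ almost surely as $M\to\infty$, and
\begin{equation}\label{risk}
 \E L_k\le b_k^2+\frac1M\sum_j\bF_j .
\end{equation}
\end{lemma}
\begin{proof}
The kernel $\sum_j\phi_j(\Y)\phi_j(\Y')/C_j$ of $P_k$ is non-negative, has unit integral in each variable, and vanishes for $|\Y-\Y'|>2\delta_k$. Hence $P_k$ is a contraction and $P_kg\to g$ for continuous $g$, and so for all $g\in L^2$. The remaining claims follow from the law of large numbers, \eqref{hat}, and $\mathrm{Var}(\hp_j)\le p_j/M$.
\end{proof}

\subsection{Asymptotic optimality}\label{sec22}

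Throughout this subsection, the family is of type $(\gamma,\eta)$, $f\in L^q(\Gamma)$ with $2\le q<\infty$, and \eqref{cond} holds. After increasing $\gamma$ and $\eta$ slightly, we may assume that $0<\eta<1$, that $|B|\ge cD_k^{-\gamma}$ and $\log k\le CD_k^\eta$ for all $k$ and $B\in\mathcal B_k$, and that
$$
 4\theta:=1-\eta-(\gamma-\eta)/q>0 .
$$
Fix $r>0$. The constants $c$, $C$, and $M_0$ may depend on the family, on $q$ and $r$, and on an upper bound for $\|f\|_q$. We always take $M\ge M_0$.

Let $\mathcal K=\{k:D_k\le M^2\}$ and $\alpha=\max(2/\eta,4/\theta)$. For $k\in\mathcal K$, define the deterministic quantities
$$
 Z=Z_k=Mb_k^2+D_k+\ell^\alpha,\qquad x=Z^\eta,\qquad H=Z^{(\gamma-\eta)/q},\qquad G=HZ^{2\theta}.
$$
Then $Z\le CM^2$, $y_k+t_k\le Cx$, and
\begin{equation}\label{scales}
 xH^q=Z^\gamma,\qquad xH=Z^{1-4\theta},\qquad xG=Z^{1-2\theta},\qquad \ell^4\le Z^\theta .
\end{equation}
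Let $k_0$ minimize $Z_k$ over $\mathcal K$ and set $v=P_{k_0}f$. A statement holds \emph{with high probability} if it holds for all $k\in\mathcal K$ simultaneously, outside an event of probability $CM^{-r-1}$. Since $\sum_ke^{-y_k}\le2e^{-\ell^2}$, it suffices that it fails for each $k$ with probability at most $C\sqrt M e^{-y_k}$.

We use Bernstein's inequality in the following form: for a fixed bounded $g$, with probability at least $1-2e^{-y}$,
\begin{equation}\label{bern}
 M|\nu(g)|\le\Big(2yM\int g^2f\Big)^{1/2}+y\|g\|_\infty .
\end{equation}
If $g\ge0$, it implies that the sample mean and the expectation of $g$ are each at most twice the other plus $Cy\|g\|_\infty/M$.

The first step shows that the bias cannot decay faster than a power of $D_k$.

\begin{lemma}\label{sat}
If $f$ is not constant, there is $c_f>0$ such that $Z_k\ge c_fM^{1/(6\gamma+1)}$ for all $k\in\mathcal K$.
\end{lemma}
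\begin{proof}
We have $\sum_j\int\phi_j(f-\bF_j)^2=\int f(f-P_kf)\le Cb_k$. If $i$ and $j$ are nodes of the same bin, then $\int\min(\phi_i,\phi_j)\ge cD_k^{-\gamma}$, so that $|\bF_i-\bF_j|^2\le CD_k^\gamma b_k$. Any two nodes are joined by a chain of at most $CD_k^\gamma$ bins, and $P_kf$ has mean value one. Hence $\|f-1\|\le b_k+CD_k^{3\gamma/2}b_k^{1/2}$, which gives $b_k\ge c_fD_k^{-3\gamma}$. It remains to minimize $c_f^2MD^{-6\gamma}+D$ over $D$.
\end{proof}

A union bound over all candidates is too wasteful where $f$ is large. However, that region involves few bins, and the next lemma charges only for those bins. Let $\mathcal F_N$ be the set of positive parts $u_+$ of the functions $u\in\bigcup_{k\in\mathcal K}\mathcal V_k$ that satisfy $\|u\|_\infty\le M^{2\gamma}$ and are positive at no more than $N$ nodes.

\begin{lemma}\label{net}
With high probability, the following holds for all $N\ge1$, all $w\in\mathcal F_N$, and all powers of two $s\in[1,M^{2\gamma}]$. If $g=\min(w,s)$ or $g=\min(w,s)-\min((v-s)_+,s)$, then
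\begin{equation}\label{netb}
 M|\nu(g)|\le C\Big(N\ell M\int g^2f\Big)^{1/2}+CN\ell s .
\end{equation}
In particular, for all nodes of all $\mathcal B_k$ with $k\in\mathcal K$,
\begin{equation}\label{single}
 |\hp_j-p_j|\le C\big(\sqrt{\ell p_j/M}+\ell/M\big),\qquad \hp_j\le2p_j+C\ell/M .
\end{equation}
\end{lemma}
\begin{proof}
By Cramer's rule, $|(\nabla\Phi_B)^{-1}|\le C/|B|\le CM^{2\gamma}$. Since $\Gamma$ is a Lipschitz domain, each $u$ as above has Lipschitz constant at most $CM^{4\gamma}$. The function $u_+$ vanishes outside at most $\Lambda N$ bins. For each of these bins, record its reference shape, its ordered vertices, and the values of $u$ at them, rounding all numbers to multiples of $M^{-6\gamma}$. There are at most $M^{CN}$ records.

Suppose that $u$ and $u'$ have the same record and that $u(\Y)>0$. Then $\Y=\Phi_B(\xi)$ for a recorded bin $B$. If $B'$ is the corresponding bin for $u'$ and $\Y'=\Phi_{B'}(\xi)$, then $|\Y-\Y'|+|u(\Y)-u'(\Y')|\le CM^{-6\gamma}$. Therefore $|u(\Y)-u'(\Y)|\le1/M$, and by symmetry $\|u_+-u'_+\|_\infty\le1/M$.

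Choose one function for each record and apply \eqref{bern} with $y=C'N\ell$. If $C'$ is large, the failure probabilities, summed over the records, $s$, and $N$, are at most $M^{-r-1}$. Passing to another function with the same record changes $M\nu(g)$ by at most $2$ and $(\int g^2f)^{1/2}$ by at most $1/M$. This proves \eqref{netb}. For \eqref{single}, take $w=\phi_j\in\mathcal F_1$ and $s=1$.
\end{proof}

We can now bound the part of the error of the criterion that is linear in $\nu$.

\begin{lemma}\label{lin}
With high probability, $M|\nu(u-v)|\le CZ^{1-\theta}$ for $u=P_kf$ and for $u=P_k^2f$.
\end{lemma}
\begin{proof}
By Jensen's inequality and Lemma \ref{basic}, the nodal values of $u$ satisfy $\sum_jC_ju_j^q\le\|f\|_q^q$. Hence $\sum_ju_j^q\le CxH^q$. The same bound holds for $v$, because $D_{k_0}\le Z_{k_0}\le Z$. In particular, $0\le u,v\le Cx^{1/q}H\le M^{2\gamma}$. The function $e=|f-u|+|f-v|$ satisfies $\|e\|\le2b_k+b_{k_0}\le3\sqrt{Z/M}$.

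For $0\le s<t$, let
$$
 g_{s,t}=\min((u-s)_+,t-s)-\min((v-s)_+,t-s).
$$
Then $|g_{s,t}|\le\min(t,e)$. Where $g_{s,t}\ne0$, we have $\min(u,v)<t$ and so $f\le t+e$. It follows that $g_{s,t}^2f\le2te^2$ and
\begin{equation}\label{layer}
 M\int g_{s,t}^2f\le18\,tZ .
\end{equation}

Let $s_0$ be the power of two in $[H,2H)$. We have $u-v=g_{0,s_0}+\sum_sg_{s,2s}$, where $s$ runs over the powers of two with $s_0\le s\le\max(\|u\|_\infty,\|v\|_\infty)$. By \eqref{layer} and \eqref{bern} with $y=y_k$, with high probability
$$
 M|\nu(g_{0,s_0})|\le C\big(\sqrt{xHZ}+xH\big)\le CZ^{1-2\theta}.
$$
For each $s$ in the sum, $(u-s)_+\in\mathcal F_N$ for some $1\le N\le Cx(H/s)^q$, and $Ns\le CxH\cdot H/s$ because $q\ge2$. Thus \eqref{netb} and \eqref{layer} give $M|\nu(g_{s,2s})|\le C\ell Z^{1-2\theta}(H/s)^{1/2}$. Summing over $s$ and using \eqref{scales} completes the proof.
\end{proof}

The quadratic part is described by
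\begin{equation}\label{defU}
 U_j=Q_j-2\bF_j\hp_j+\bF_jp_j=\frac1{C_j}\Big(\nu(\phi_j)^2-\frac1{M^2}\sum_m\phi_j(\Y_m)^2\Big),
\end{equation}
$$
 W=\sum_jU_j-\sum_{j\in T}Q_j,\qquad V=\frac1M\sum_m\sum_j\frac{\phi_j(\Y_m)^2}{C_j}.
$$
At every point some $\phi_j$ is at least $2^{-d}$, and $C_j\le\Lambda/D_k$. Hence $V\ge cD_k$ for every sample set. We compare $W$ with the random quantity $V$ rather than with its expectation, which can be much larger when some bins are very small.

\begin{lemma}\label{quad}
With high probability, $M|W|\le CZ^{-\theta}(Z+V)$.
\end{lemma}
\begin{proof}
We work on the event of Lemma \ref{net}.

\emph{Step 1: preliminaries.} Let $a_j=C_j^{-1}\int_{S_j}f$, so that $a_j\ge\bF_j$. H\"older's inequality and \eqref{hat} give $\sum_ja_j^q\le CD_k^\gamma\le CxH^q$, and therefore
\begin{equation}\label{heavy}
 \sum_{a_j>H}a_j\le CxH,\qquad \sum_{a_j>H}a_j^2\le CxH^2 .
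\end{equation}
Let $\mathcal L$ be the set of nodes with $C_j\ge1/(MG)$ and let $\mathcal S$ be the set of the other nodes. Then
\begin{equation}\label{split}
 W=\sum_{\mathcal L}U_j-\sum_{\mathcal L\cap T}Q_j+\sum_{\mathcal S}(U_j-Q_j)+\sum_{\mathcal S\setminus T}Q_j .
\end{equation}
The function $\kappa=\sum_j\min(1/C_j,MG)\phi_j^2$ is bounded by $MG$, and its sample mean is at most $V$. By \eqref{bern}, with high probability $V_0:=\int\kappa f\le2V+CxG\le C(Z+V)$. By \eqref{scales}, it is thus enough to bound each of the four sums in \eqref{split} by $C\ell^4R$, where
$$
 R=Z^{-2\theta}(Z+V_0)/M\ge xG/M .
$$

\emph{Step 2: Poisson samples.} In some of the estimates we replace the samples by a Poisson process of intensity $Mf$, keeping the factors $1/M$ in all definitions. The process has exactly $M$ points with probability at least $1/(e\sqrt M)$, and it is then distributed as the samples. It is therefore enough to obtain failure probabilities $Ce^{-y_k}$ for the process. The moment formulas for Poisson integrals \cite[Chapters 4 and 12]{LP} give
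\begin{equation}\label{mom}
 \E Q_j=\frac{p_j^2}{C_j},\qquad \E U_j=0,\qquad \E U_j^2=\frac2{M^2}\Big(\frac1{C_j}\int\phi_j^2f\Big)^2 .
\end{equation}
The restrictions of the process to the bins are independent, and each bin lies in at most $2^d$ supports. If each $X_j\ge0$ depends only on the points in $S_j$, Finner's inequality \cite{finner} states that
\begin{equation}\label{finner}
 \E\prod_jX_j\le\prod_j\big(\E X_j^{2^d}\big)^{2^{-d}} .
\end{equation}
It yields tail bounds of the kind given in \cite{GLSS}.

\emph{Step 3: the nodes in $\mathcal L$.} We use a truncation, as is customary for chi-square statistics \cite[Chapter 7]{massart}. By \eqref{single} and \eqref{defU}, $|U_j|\le K(\ell a_j+\ell^2G)/M$ for $j\in\mathcal L$ and some constant $K$. Let $\beta=2K\ell^2G/M$ and let $\widetilde U_j$ be $U_j$ truncated to $[-\beta,\beta]$. Then $\widetilde U_j=U_j$ if $a_j\le H$, and $|U_j-\widetilde U_j|\le K\ell a_j/M$ otherwise. By \eqref{heavy}, $\sum_{\mathcal L}|U_j-\widetilde U_j|\le C\ell R$.

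For the Poisson process, \eqref{heavy} and \eqref{mom} give
$$
 \sigma^2:=\sum_{\mathcal L}\E U_j^2\le\frac{2HV_0+CxH^2}{M^2}\le\frac{CH(Z+V_0)}{M^2},
 \qquad \sum_{\mathcal L}|\E\widetilde U_j|\le\frac{\sigma^2}\beta\le CR .
$$
By \eqref{finner} and the bound $e^z\le1+z+z^2$ for $|z|\le1$,
$$
 \E\exp\Big(\tau\sum_{\mathcal L}(\widetilde U_j-\E\widetilde U_j)\Big)\le\exp(2^d\tau^2\sigma^2)\qquad\mbox{for }|\tau|\le2^{-d-1}/\beta .
$$
Outside an event of probability $2e^{-y_k}$, the centered sum is therefore bounded in absolute value by $C(\sigma\sqrt x+\beta x)\le C\ell^2R$. This bounds the first sum in \eqref{split}. For the second, note that
\begin{equation}\label{sparse}
 Q_j\le\hp_j^{\,2}/C_j\le\ell^4G/M\qquad\mbox{for every sparse }j\in\mathcal L ,
\end{equation}
and that $T$ has at most $t_k\le Cx$ elements.

\emph{Step 4: the third sum.} Let $\Theta=\sum_{\mathcal S}p_j^2/C_j$. The Cauchy--Schwarz inequality gives $p_j^2/C_j\le a_j\int\phi_j^2f\le a_j^2C_j$. Using the first bound if $a_j\le H$ and the second otherwise, we get
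$$
 \Theta\le\frac{HV_0+CxH^2}{MG}\le CR .
$$
By \eqref{defU}, $|\sum_{\mathcal S}(U_j-Q_j)|\le\Theta+2\sum_{\mathcal S}\bF_j\hp_j$. The terms of the last sum with $a_j\le H$ add up to the sample mean of a function with values in $[0,H]$ and expectation at most $\Theta$. By \eqref{bern}, with high probability they contribute at most $2\Theta+CxH/M$. By \eqref{single} and \eqref{heavy}, the other terms contribute at most $2\Theta+C\ell xH/M$.

\emph{Step 5: the fourth sum.} If $j$ is not sparse, \eqref{single} gives $\hp_j\le3p_j$, so such nodes contribute at most $9\Theta$. For the sparse nodes, let $Q_{(1)}\ge Q_{(2)}\ge\cdots$ be the ordered values of $Q_j$, $j\in\mathcal S$, and let $N_i$ be the number of them that exceed $4\Theta/i$. For the Poisson process, $\E N_i\le i/4$ by \eqref{mom} and Markov's inequality. By \eqref{finner},
$$
 \E\exp(2^{-d}N_i)\le\exp\big(2^{-d}(e-1)\E N_i\big),\qquad\mbox{so that}\qquad \Prob(N_i\ge i)\le\exp(-2^{-d-1}i).
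$$
The sum of these probabilities over $i>t_k$ is at most $Ce^{-y_k}$. Hence, with high probability, $Q_{(i)}\le4\Theta/i$ for all $i>t_k$. There are at most $CM^{2\gamma}$ nodes, so $\sum_{i>t_k}Q_{(i)}\le C\ell\Theta$.

If $T\subset\mathcal S$, the definition of $T$ shows that the sparse nodes of $\mathcal S\setminus T$ contribute at most $\sum_{i>t_k}Q_{(i)}$. If $T$ meets $\mathcal L$, then by \eqref{sparse} every sparse node outside $T$ has $Q_j\le\ell^4G/M$. The contribution is then at most $t_k\ell^4G/M+\sum_{i>t_k}Q_{(i)}$. In both cases it is at most $C\ell^4R$.
\end{proof}

These lemmas combine to give the main result.

\begin{theorem}\label{main}
Let $\{\mathcal B_k\}$ be a family of type $(\gamma,\eta)$ on a polytope $\Gamma$, let $2\le q<\infty$, and assume that $\gamma+(q-1)\eta<q$. There are $\alpha,\epsilon>0$, depending only on $\gamma$, $\eta$, and $q$, such that the rule \eqref{rule} has the following properties for every PDF $f\in L^q(\Gamma)$.
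\begin{enumerate}
\item[(i)] For every $r>0$ and $M\ge M_0$, with probability at least $1-M^{-r}$,
$$
 \|f-f_{\hk,M}\|^2\le\Big(1+\frac1{\log M}\Big)\min_{D_k\le M}\|f-f_{k,M}\|^2+\frac{2(\log M)^\alpha}M .
$$
Here $M_0$ depends on $f$ only through an upper bound for $\|f\|_q$.
\item[(ii)] $\|f-f_{\hk,M}\|\to0$ almost surely as $M\to\infty$.
\item[(iii)] If $f$ is not constant, then almost surely
$$
 \frac{\|f-f_{\hk,M}\|}{\inf_{k\ge1}\|f-f_{k,M}\|}=1+\mathcal O(M^{-\epsilon}).
$$
\end{enumerate}
\end{theorem}
\begin{proof}
We work on the events of Lemmas \ref{lin} and \ref{quad}. Since $f_{k,M}-P_kf=\sum_j\nu(\phi_j)\phi_j/C_j$, expanding the square gives
$$
 L_k=b_k^2-2\nu(P_kf-P_k^2f)+\|f_{k,M}-P_kf\|^2 .
$$
By \eqref{hat}, \eqref{defU}, and $Q_j\ge0$, the last term is at least $c\sum_j\nu(\phi_j)^2/C_j\ge c(W+V/M)$. Hence $ML_k\ge Mb_k^2+cV-CZ^{-\theta}(Z+V)$. Because $V\ge cD_k$ and $Z^{-\theta}\le\ell^{-4}$,
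\begin{equation}\label{X}
 X_k:=ML_k+\ell^\alpha\ge c(Z+V)\qquad\mbox{for all }k\in\mathcal K .
\end{equation}
Next, $\int ff_{k,M}=\sum_j\bF_j\hp_j$, so \eqref{defU} gives
$$
 L_k-\TCV(k)=\|f\|^2+2\nu(P_kf)+2W .
$$
The quantity $\Delta=M\|f\|^2+2M\nu(v)+\ell^\alpha$ does not depend on $k$. By the two lemmas and \eqref{X},
$$
 |X_k-M\,\TCV(k)-\Delta|\le CZ_{k_0}^{-\theta}X_k .
$$
Since $\hk$ minimizes $\TCV$, it follows that
\begin{equation}\label{oracle}
 X_{\hk}\le\big(1+CZ_{k_0}^{-\theta}\big)\min_{D_k\le M}X_k .
\end{equation}
This proves (i), because $Z_{k_0}^{-\theta}\le\ell^{-4}$.

Take $r=2$. By the Borel--Cantelli lemma, these estimates hold almost surely for all large $M$. Lemma \ref{basic} then gives $\limsup L_{\hk}\le\inf_kb_k^2=0$, which is (ii).

If $M<D_k\le M^2$, then $L_k\ge c$ by \eqref{X}. If $D_k>M^2$, then $\|f_{k,M}\|^2\ge c\sum_j\hp_j^{\,2}/C_j\ge cV/M\ge cM$, so again $L_k\ge c$. By (ii), the infimum in (iii) is eventually attained with $D_k\le M$. Finally, Lemma \ref{sat} and \eqref{X} show that $Z_{k_0}$ and all $X_k$ are at least a constant times $M^{1/(6\gamma+1)}$. Thus \eqref{oracle} gives (iii) with $\epsilon=\theta/(6\gamma+1)$.
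\end{proof}

For $D_k\le M$ we always have $\|f_{k,M}\|^2\le\max_jC_j^{-1}\le CM^\gamma$. Taking $r$ large in (i), we obtain
\begin{equation}\label{expect}
 \E L_{\hk}\le2\min_{D_k\le M}\E L_k+C(\log M)^\alpha/M .
\end{equation}

\section{Sharpness of the condition and of the rule}\label{sec3}

\subsection{A PDF whose best approximation cannot be matched}

The next theorem is the converse of Theorem \ref{main}. It applies to any estimator, that is, to any sequence of measurable maps $\widetilde f_M:\Gamma^M\to L^2(\Gamma)$. Its proof combines two known mechanisms: a tall plateau magnifies the $L^2$ error \cite{birge}, and an isolated spike is harder to find than to fit \cite{DJ}.

\begin{theorem}\label{lower}
Let $d\ge1$, $0\le\eta\le1\le\gamma$, and $2\le q<\infty$, and assume that $\gamma+(q-1)\eta\ge q$. There is a family of type $(\gamma,\eta)$ on $\Gamma=[0,1]^d$ with the following property. For every estimator $\widetilde f_M$, there is a non-constant PDF $f\in L^q(\Gamma)$ such that
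$$
 \limsup_{M\to\infty}\frac{\|f-\widetilde f_M\|}{\inf_k\|f-f_{k,M}\|}=\infty\qquad\mbox{almost surely.}
$$
\end{theorem}
\begin{proof}
\emph{The family.} For $n\ge3$, set
$$
 \lambda=\lceil\sqrt{\log n}\rceil,\quad J=\lceil e^{2\lambda}\rceil,\quad N=\lceil n^\eta\rceil J,\quad \varepsilon=\big(n\lceil n^{\gamma-1}\rceil J^3\big)^{-1},\quad n'=\lceil\log\lambda\rceil .
$$
The $n$-th generation consists of the following tensor-product subdivisions. In the first coordinate, the nodes are the points $i/n$ and at most $9N$ further points of $\varepsilon\mathbb Z\cap[0,1-1/n]$. In each other coordinate, there are $n'$ equal intervals. These subdivisions have $D=n(n')^{d-1}=n^{1+o(1)}$ and bins of volume at least $n^{-\gamma-o(1)}$. The generations up to the $n$-th have at most $n(1+1/\varepsilon)^{9N}=\exp(n^{\eta+o(1)})$ members. Hence the family is of type $(\gamma,\eta)$.

\emph{A reduction.} Let $\mathcal D$ be the closed subset of $L^q(\Gamma)$ formed by the PDFs that depend only on the first coordinate. For an integer $R\ge1$, let $\mathcal U_R$ be the set of $f\in\mathcal D$ such that, for some $M\ge R$ and some $k$,
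$$
 \Prob_f\big(\|f-\widetilde f_M\|>R\,\|f-f_{k,M}\|\big)>1-1/R .
$$
Convergence in $L^q$ implies convergence in $L^2$, and convergence in total variation of the law of $M$ samples. By Fatou's lemma, $\mathcal U_R$ is therefore open. The limit superior in the theorem is almost surely infinite for every $f\in\bigcap_R\mathcal U_R$. By Baire's theorem, it is enough to show that each $\mathcal U_R$ is dense; the intersection is then dense and contains non-constant PDFs.

\emph{The perturbations.} Let $f_0\in\mathcal D$ be a step function with rational break points; such PDFs are dense in $\mathcal D$. Let $n\to\infty$ through common multiples of the denominators. Put $h=\lambda\varepsilon$ and divide $I=[0,NJh]$ into $N$ blocks, each made of $J$ cells of length $h$. Set
$$
 H=|I|^{-1/q}/\lambda,\qquad M=\lceil\lambda/(Hh)\rceil,\qquad \rho=NH^2h .
$$
Since $|I|\le2n^{\eta-\gamma}\lambda/J$, we have $|I|\to0$ and $Hn^{-(\gamma-\eta)/q}\to\infty$. By the hypothesis, $NH\ge n^{\eta+(\gamma-\eta)/q}\ge n$ for large $n$. Also $Hh\le H|I|\le1/\lambda$, so that $M\to\infty$ and $MHh\le\lambda+1$.

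For $\omega\in\{1,\ldots,J\}^N$, let $f_\omega$ equal $2H$ on cell $\omega_i$ of block $i$ for each $i$, and $H$ on the rest of $I$. Outside $I$, let $f_\omega=c_nf_0$, where the normalizing constant $c_n$ is independent of $\omega$ and tends to one. Then $\|f_\omega-f_0\|_q\le2/\lambda+o(1)\to0$ uniformly in $\omega$.

\emph{The best subdivision.} For large $n$, we have $0\le f_\omega\le2H$, and $f_\omega$ has at most $3N$ jumps, all in $\varepsilon\mathbb Z$. Let $\mathcal B_k$ be the member of the $n$-th generation with the extra nodes $z$ and $z\pm\varepsilon$ at every jump $z$. Then $P_kf_\omega=f_\omega$ at distance more than $\varepsilon$ from the jumps, so $b_k^2\le24NH^2\varepsilon=24\rho/\lambda$. Moreover,
$$
 \sum_j\bF_j\le(n'+1)^{d-1}\Big(2H(9N+n|I|+2)+(n+1)c_n\|f_0\|_\infty\Big)=o(\lambda NH).
$$
Since $NH/M\le\rho/\lambda$, \eqref{risk} gives $\E L_k=o(\rho)$ uniformly in $\omega$.

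\emph{An arbitrary estimator.} Let $\widehat\omega_i$ be the cell of block $i$ on which $\widetilde f_M$ has the largest average. If $\widehat\omega_i\ne\omega_i$, these two cells contribute at least $H^2h/2$ to $\|f_\omega-\widetilde f_M\|^2$.

Draw $\omega$ uniformly and condition on all its entries except $\omega_i$. Let $\Prob_a$ be the law of the samples when $\omega_i=a$. Let $\bar f$ be $f_\omega$ with its values on block $i$ replaced by their average, and let $\overline\Prob$ be the corresponding law, which does not depend on $a$. Because $\int(f_\omega-\bar f)^2/\bar f\le Hh$, the likelihood ratio $d\Prob_a/d\overline\Prob$ has second moment at most $(1+Hh)^M\le e^{\lambda+1}$ under $\overline\Prob$. Two applications of the Cauchy--Schwarz inequality give
$$
 \frac1J\sum_{a=1}^J\Prob_a(\widehat\omega_i=a)\le\frac1J\sum_{a=1}^J\big(e^{\lambda+1}\,\overline\Prob(\widehat\omega_i=a)\big)^{1/2}\le\big(e^{\lambda+1}/J\big)^{1/2}\to0 .
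$$
By Markov's inequality, at least half of the $\widehat\omega_i$ are wrong with probability $1-o(1)$. Hence, for some $\omega$, $\|f_\omega-\widetilde f_M\|^2\ge\rho/4$ with probability $1-o(1)$. Together with $\E L_k=o(\rho)$, this shows that $f_\omega\in\mathcal U_R$ for large $n$.
\end{proof}

\subsection{A PDF for which the trimming is needed}

Cross-validation is known to be misled by tied samples \cite{silverman}. With local refinement, nearly tied samples have the same effect. On $[0,1]$, consider the subdivisions whose nodes are the points $i/n$ and at most three further points of $n^{-3}\mathbb Z$, for $n\ge4$. This family is of type $(3,0)$, so Theorem \ref{main} applies to every bounded PDF.

\begin{proposition}
For this family and $f\equiv1$, let $\widetilde k$ be defined by \eqref{rule} with $T=\emptyset$. Then $\liminf_{M\to\infty}\Prob(\|f_{\widetilde k,M}\|>R)>0$ for every $R$.
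\end{proposition}
\begin{proof}
Fix a small $\tau>0$. Let $n=\lfloor M^{3/4}\rfloor$ and choose $w\in n^{-3}\mathbb Z$ with $M^2w\to\tau$. Consider the intervals $[z-w/20,z+w/20]$, where $z\in w\mathbb Z$ lies in the middle third of one of the intervals $[i/n,(i+1)/n]$. The number of pairs of samples that share one of these short intervals has mean tending to $\tau/600$ and bounded second moment. Such a pair therefore exists with probability bounded away from zero. With probability tending to one, no interval $[i/n,(i+1)/n]$ contains more than $2M/n$ samples.

When both events occur, add to the uniform grid the nodes $z$ and $z\pm w$ for such a pair. At the node $z$ we have $C_z=w$ and $M\hp_z\ge1.9$. With $X^2=\hp_z^{\,2}/w\ge3/\tau$, we get $\|F_z\phi_z\|^2=2X^2/3$ and $Q_z\ge(1-1/1.9)X^2$. All other nodes have $C_j\ge1/(8n)$ and $F_j\le32$. For small $\tau$, the untrimmed criterion of this subdivision is at most
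$$
 \big(\sqrt{2/3}\,X+32\big)^2-0.9X^2\le-X^2/5 .
$$
By \eqref{hat}, the criterion of any subdivision is at least $-2\sum_jC_jF_j^2\ge-C\|f_{k,M}\|^2$. Hence $\|f_{\widetilde k,M}\|^2\ge c/\tau$, with $c$ independent of $\tau$.
\end{proof}

\section{Application to PDFs of unknown smoothness}\label{sec4}

By \eqref{expect}, a rate of convergence follows once the family contains good subdivisions. Uniform grids do not suffice for second order, even under the hypotheses of \cite[Theorem 1]{CG}. Indeed, let $f(Y)=\frac34(1-Y^2)$ on $[-1,1]$, with bins of length $\delta$. Direct integration gives $P_kf(1)=\delta/2-\delta^2/8$, whereas $f(1)=0$. Since $f-P_kf$ is a quadratic polynomial on the last bin, $b_k\ge c\delta^{3/2}$. The $\mathcal O(\delta^2)$ bound of \cite{CG} thus fails as stated. It can be recovered, with no boundary condition, by smoothing less near the boundary, an idea familiar from beta kernel estimators \cite{chen}.

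\subsection{A smooth PDF on a polytope}

Triangulate $\Gamma$. Split each simplex into the $d+1$ cells on which one of the barycentric coordinates is largest. If the simplex has vertices ${\bm e}_0,\ldots,{\bm e}_d$, the cell at ${\bm e}_0$ is parametrized by the multilinear map
$$
 \Phi(\xi)=\E\,\frac{{\bm e}_0+\sum_i\zeta_i{\bm e}_i}{1+\sum_i\zeta_i},\qquad \xi\in[0,1]^d,
$$
where the $\zeta_i\in\{0,1\}$ are independent with means $\xi_i$. To see this, use affine coordinates in which ${\bm e}_0=0$ and the other ${\bm e}_i$ are the unit vectors. Then $\nabla\Phi$ has non-positive off-diagonal entries and positive column sums. Such matrices are nonsingular and form a convex set, so $\Phi$ is one-to-one with non-vanishing Jacobian. It maps the cube into the cell and boundary into boundary, so it is onto. On common faces, the maps agree up to symmetries of the cube.

The \emph{graded subdivision of order $n$} is obtained by mapping to every cell the tensor grid with the points
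$$
 z_i=\frac8\pi\int_0^{i/n}\sqrt{t(1-t)}\,dt,\qquad i=0,\ldots,n .
$$
The grid is symmetric, so the subdivision is conforming. Let $h_i=z_i-z_{i-1}$ and $h_0=h_{n+1}=0$. Then $h_i\asymp n^{-3/2}\min(i,n+1-i)^{1/2}$ and $|h_{i+1}-h_i|\le Cn^{-3/2}(1+\min(i,n-i))^{-1/2}$. Consequently,
\begin{equation}\label{grid}
 \max_ih_i\le C/n,\qquad \sum_i(h_i+h_{i+1})(h_{i+1}-h_i)^2\le Cn^{-4}.
\end{equation}
We also have $\delta\asymp1/n$, $D\asymp n^d$, and $\sum_B|B|^{-1}\le Cn^{2d}$. The graded subdivisions form a family of type $(3/2,0)$, which satisfies \eqref{cond} with $q=2$.

\begin{lemma}\label{bias}
If $\mathcal B_k$ is built in this way from any symmetric grid satisfying \eqref{grid}, then $\|g-P_kg\|\le Cn^{-s}\|g\|_{H^s(\Gamma)}$ for $0\le s\le2$.
\end{lemma}
\begin{proof}
Let ${\bm c}_j=C_j^{-1}\int\Y\phi_j(\Y)\,d\Y$ and ${\bm\mu}=\sum_j({\bm c}_j-\widehat\Y_j)\phi_j$. The univariate hat function at $z_i$ has its centroid at $z_i+(h_{i+1}-h_i)/3$. Freezing $\nabla\Phi$ at the node in each cell that contains it, we find for a node with multi-index $(i_1,\ldots,i_d)$ that
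$$
 |{\bm c}_j-\widehat\Y_j|\le C\sum_{a=1}^d\psi(z_{i_a}),\qquad\mbox{where}\quad\psi(z_i)=n^{-2}+|h_{i+1}-h_i| .
$$
By symmetry, the sum is the same in all those cells. Extend $\psi$ piecewise linearly. Then $|{\bm\mu}(\Phi(\xi))|\le C\sum_a\psi(\xi_a)$, and $\|\psi\|_{L^2(0,1)}\le Cn^{-2}$ by \eqref{grid}. The trace inequality on the slices $\xi_a=\mathrm{const}$ gives $\|{\bm\mu}\cdot\nabla u\|\le Cn^{-2}\|u\|_{H^2(\Gamma)}$ for every $u\in H^2(\Gamma)$.

Extend $g\in H^2(\Gamma)$ to $\mathbb R^d$, and let $u$ be its convolution with an even mollifier of width $1/n$. Then $\|g-u\|\le Cn^{-2}\|g\|_{H^2(\Gamma)}$. By Taylor's formula and \eqref{hat},
$$
 |P_ku-u-{\bm\mu}\cdot\nabla u|(\Y)\le Cn^{-2}\sup_{|\Y'-\Y|\le2\delta_k}|\nabla^2u(\Y')| .
$$
The supremum is at most $C$ times the average of $|\nabla^2g|$ over a ball of radius $C/n$ about $\Y$, so its $L^2$ norm is at most $C\|g\|_{H^2(\Gamma)}$. Since $P_k$ is a contraction, the cases $s=2$ and $s=0$ follow. The others follow by interpolation.
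\end{proof}

\begin{theorem}\label{rate}
Let $f\in H^s(\Gamma)$ be a PDF, with $0<s\le2$. On the graded subdivisions,
$$
 \E\|f-f_{k,M}\|^2\le C\Big(\delta_k^{2s}+\frac1{M\delta_k^d}\Big)
 \qquad\mbox{and}\qquad
 \E\|f-f_{\hk,M}\|^2\le CM^{-2s/(2s+d)}\quad\mbox{for }M\ge M_0,
$$
where $C$ and $M_0$ depend on $f$ only through a bound for $\|f\|_{H^s(\Gamma)}$.
\end{theorem}
\begin{proof}
By \eqref{hat}, $\sum_j\bF_j=\int f\sum_j\phi_j/C_j\le\|f\|(\sum_jC_j^{-1})^{1/2}\le Cn^d$. The first bound follows from \eqref{risk} and Lemma \ref{bias}. The second follows from \eqref{expect} with $n\asymp M^{1/(2s+d)}$.
\end{proof}

The second bound has the classical minimax order, and it is attained without knowledge of $s$.

\subsection{A non-smooth PDF with unknown support}

The experiments of \cite{CG} show reduced rates for a uniform PDF with unknown support and for a Laplace PDF. Local refinement removes this loss. For each large $n$, cut $[0,1]$ in all possible ways, at points of $n^{-4}\mathbb Z$, into pieces of length at least $1/\log n$. On each piece, place a scaled copy of the grid $\{z_i\}$ and add a node at distance $n^{-4}$ from each end. The resulting family is of type $(4,0)$.

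\begin{proposition}
Let $f$ be a PDF that is of class $H^2$ on each interval of an unknown finite partition of $[0,1]$. For this family, $\E\|f-f_{\hk,M}\|^2=\mathcal O(M^{-4/5})$.
\end{proposition}
\begin{proof}
Choose the cuts within $n^{-4}$ of the break points of $f$. Extending the smooth parts of $f$, we obtain a function $g$ that is uniformly bounded in $H^2$ on each piece and satisfies $\|f-g\|\le Cn^{-2}$. The grid on each piece satisfies \eqref{grid}, because the added nodes affect a bounded number of terms, each $\mathcal O(n^{-9/2})$. Lemma \ref{bias} thus applies to the quasi-interpolant of each piece. That quasi-interpolant agrees with $P_kg$ except on the two end bins of length $n^{-4}$, where both are bounded. Hence $b_k\le Cn^{-2}$, and \eqref{risk} gives $\E L_k\le C(n^{-4}+n/M)$. Since $f$ is bounded, we may apply \eqref{expect} with $q=5$ and $n\asymp M^{1/5}$.
\end{proof}

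\section{Concluding remarks}\label{sec5}

The consistency theorem of \cite{CG} has been strengthened to almost sure asymptotic optimality on bins selected from the samples, with no smoothness or boundary assumptions. The selected approximation is still a PDF with explicit coefficients. Condition \eqref{cond} describes exactly the exponents for which such a result holds. In particular, all non-constant PDFs in $L^2$ are covered if and only if $\gamma+\eta<2$, and all bounded ones are covered for any $\gamma$ as soon as $\eta<1$.

Several questions remain. The equality case of Theorem \ref{lower} uses the subpolynomial factors permitted in \eqref{type}, and we have not determined what happens there if only constant factors are allowed. The results are asymptotic, and the rule has not been tested numerically. Finally, for $\eta>0$ an exhaustive search in \eqref{rule} is expensive, so efficient methods for minimizing the criterion would be useful.

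\end{document}
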